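# Nesterov acceleration when every operation is noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient methods tolerate unbiased gradient errors of any fixed relative size, provided that the rest of the algorithm is executed exactly. We remove this proviso. In our model every vector addition, including each update of the weights and of the momentum, suffers an unobserved random error proportional to the vector being added. We prove that linear methods with constant coefficients then need order $\kappa^{2/3}$ steps, up to logarithms, on problems with condition number $\kappa$, and that the AGNES method attains this exponent. Nevertheless, acceleration survives at every noise intensity $\sigma$. A scheme with nested momentum loops halves the error on strongly convex problems in $O((1+\sigma^2)\sqrt\kappa\log\kappa)$ noisy operations, and has rate $O(\log^2 n/n^2)$ on convex problems. The number of operations is optimal up to one logarithmic factor.

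## 1 Introduction

Large models are trained by first order methods whose inputs are often dominated by noise. Momentum reduces the cost of deterministic strongly convex optimization from order $\kappa$ to order $\sqrt\kappa$ (Nesterov, 1983), but it also stores past errors. It is therefore a basic question how much noise acceleration can withstand.

For unbiased *multiplicative* noise in the gradient, there is a strong answer. Vaswani et al. (2019) and Gupta et al. (2024) show that a variance of $\sigma^2\|\nabla f\|^2$ costs only a factor $1+\sigma^2$, however large $\sigma$ may be. Their analyses assume that the weights move exactly as instructed. This fails if updates cross a noisy channel, are written to analog memory, or are carried out by a physical device.

Errors in the steps are harder to control. A gradient error is proportional to the gradient, so a descent step can pay for it. A step error is proportional to the *velocity*, which an accelerated method keeps large even where the gradient is small.

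We ask whether acceleration is possible if multiplicative noise affects all vector arithmetic. Our contributions are as follows.

1. **A barrier.** With noisy steps, no linear method with constant coefficients improves on $\kappa^{2/3}$, up to logarithms. This holds even with exact gradients and unlimited exact memory (Theorem 1).
2. **Sharpness of the barrier.** The AGNES method of Gupta et al. (2024) attains the exponent $2/3$ if its two learning rates are separated by a power of $\kappa$ (Theorem 2).
3. **Acceleration at every noise level.** Our main result is a method which recovers Nesterov's complexity up to one logarithm when every addition is noisy. It never reads the weights and stores only $O(\log\log\kappa)$ other vectors (Theorems 3 and 4).
4. **Near-optimality.** Apart from the logarithm, its dependence on the accuracy, the condition number and the noise intensity cannot be improved (Proposition 5).

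## 2 Literature Review

**Acceleration with inexact gradients.** Jain et al. (2018) and Liu and Belkin (2020) accelerate stochastic gradient descent (SGD) for least squares. General convex objectives with multiplicative gradient noise are treated by Vaswani et al. (2019), Gupta et al. (2024) and Yu et al. (2026). These three works are the closest to ours, and their noise model is a special case of ours. Deterministic errors are more damaging (Devolder et al., 2014; Kornilov et al., 2023). For a fixed deterministic relative error, Vasin and Gasnikov (2026) prove lower bounds which exclude Nesterov's rate.

**Noise outside the gradient.** Mohammadi et al. (2022) study the amplification of additive iterate noise by momentum methods on quadratics. Noisy transmission of models is analyzed by Wei and Shen (2022), and training in analog memory by Wu et al. (2024). Reliable computation with unreliable components goes back to von Neumann (1956). We are not aware of an accelerated guarantee for general convex objectives under unobserved multiplicative step noise.

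**Related techniques.** Running momentum around an inner solver is the idea behind accelerated proximal point methods (Güler, 1992; Monteiro and Svaiter, 2013; Lin et al., 2015). Our Definition 6 is a stochastic variant of the Monteiro–Svaiter error criterion, strengthened so that it can be nested in noisy arithmetic. Kelner et al. (2022) use recursively nested steps for multiscale objectives.

Piecewise quadratic counterexamples to momentum methods appear in Lessard et al. (2016). The first step of our barrier proof adapts the mean-square feedback argument of Willems and Blankenship (1971). The Moreau envelope is used as a Lyapunov function by Davis and Drusvyatskiy (2019), and random erasures are used in lower bounds by Arjevani et al. (2023).

## 3 Algorithm and Convergence Guarantees

### 3.1 Assumptions

The objective $f:\mathbb R^m\to\mathbb R$ is convex and $L$-smooth. If it is $\mu$-strongly convex, we write $\kappa=L/\mu$ and denote its minimizer by $x^*$.

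Vectors are stored in *registers*. The weight register $\mathsf x$ initially holds $x_0$, and all other, *auxiliary*, registers initially hold zero. There are two kinds of operation.

1. An auxiliary register can be cleared, that is, set to zero.
2. An addition $\mathsf r\mathrel{+}=c\,\mathsf s$ with $c\in\mathbb R$ can be executed. The source $\mathsf s$ is an auxiliary register other than $\mathsf r$. If $\mathsf r$ is auxiliary, the source may also be $\nabla f(\mathsf x)$.

If the source has value $s$, an addition changes $\mathsf r$ by $cs+\xi$, where
$$
\mathbb E[\xi\mid\text{past}]=0,\qquad \mathbb E\big[\|\xi\|^2\mid\text{past}\big]\le\sigma^2\|cs\|^2. \tag{1}
$$
The law of $\xi$ is otherwise arbitrary and may depend on the past. A *program* is a finite list of operations fixed in advance. An execution which obeys (1) is a *run of intensity $\sigma$*. The length of a program counts all operations, including those which do not evaluate a gradient.

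To *split* an addition $M$-fold is to replace it by $M$ additions with coefficient $c/M$. The source does not change during these additions, and their errors are orthogonal in $L^2$. Splitting therefore reduces the intensity to $\sigma/\sqrt M$. We write $P^{(M)}$ for the program $P$ with all additions split $M$-fold.

### 3.2 Stationary Methods with Noisy Steps

We first consider familiar methods in a more favorable setting, where only the weight update is noisy. A *stationary method* is given by a real sequence $(\gamma_j)_{j\ge0}$, which may depend on $\mu,L,\sigma$, through
$$
\Delta_n=-\sum_{j=0}^n\gamma_{n-j}\nabla f(x_j),\qquad x_{n+1}=x_n+\Delta_n+\xi_n. \tag{2}
$$
Here $\xi_n$ satisfies (1) with $cs=\Delta_n$. This class includes gradient descent, the heavy ball method, Nesterov's method with constant momentum, and their variants with any number of momentum buffers. It also includes AGNES:
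$$
v_0=0,\qquad v_{n+1}=\rho\big(v_n-\nabla f(x_n)\big),\qquad \Delta_n=\alpha v_{n+1}-\eta\nabla f(x_n). \tag{3}
$$

**Theorem 1 (Stationary methods, lower bound).** *Fix $0<\mu\le L$ and $\sigma>0$. Suppose that for some $B\ge1$ and $q\in(0,1)$, a stationary method satisfies*
$$
\mathbb E[f(x_n)-f(x^*)]\le B(1-q)^n\big(f(x_0)-f(x^*)\big)\qquad(n\ge0) \tag{4}
$$
*in every dimension, for all $L$-smooth and $\mu$-strongly convex $f$, all $x_0$, and all step noise of intensity $\sigma$. Then*
$$
q\le 384\,\big\lceil 2+\tfrac12\log_2B\big\rceil^2\,(\sigma\kappa)^{-2/3}.
$$

The proof is in Appendix C. Even if $B$ is polynomial in $\kappa$, Nesterov's rate thus requires $\sigma\lesssim\kappa^{-1/4}$, up to logarithms. Splitting every step $M$-fold does not help. The proof applies to the split noise as well, and the resulting cost $M(\sigma\kappa/\sqrt M)^{2/3}$ increases with $M$.

**Theorem 2 (AGNES, noisy steps).** *Let $f$ be $\mu$-strongly convex and $0<\sigma\le1$. Choose*
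$$
q=10^{-4}\min\{\kappa^{-1/2},(\sigma\kappa)^{-2/3}\},\qquad \eta=\frac1{100L},\qquad\alpha=\frac{q^2}\mu,\qquad\rho=\frac{1-q}{1+q}.
$$
*Then the method (3), with step noise as in (2), satisfies*
$$
\mathbb E[f(x_n)-f(x^*)]\le C\kappa\,(1-q/2)^n\big(f(x_0)-f(x^*)\big)
$$
*for an absolute constant $C$.*

The proof is in Appendix D. Together, the two theorems identify $2/3$ as the exponent of stationary methods.

### 3.3 The Nested Momentum Algorithm

To pass the barrier, we build a hierarchy of programs. Each moves the weights and leaves two outputs: a gradient surrogate $\mathsf g$ and an estimate $\mathsf d$ of its own displacement. The bottom level $P_0$ is one step of SGD:
$$
\text{clear }\mathsf g,\mathsf d;\qquad \mathsf g\mathrel{+}=\nabla f(\mathsf x);\qquad \mathsf d\mathrel{+}=-\tfrac1{8L}\,\mathsf g;\qquad \mathsf x\mathrel{+}=\mathsf d.
$$
Each program carries an effective step size $\lambda$ and a safety margin $\varepsilon$. For $P_0$ these are $\lambda_0=1/(32L)$ and $\varepsilon_0=1/128$. Algorithm 1 builds the next level. It uses an absolute integer constant $K\ge2$, which is fixed in Lemma 8.

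> **Algorithm 1: $\mathrm{Nest}(P,Q)$**
>
> **Input:** a program $P$ with parameters $(\lambda,\varepsilon)$ and outputs $\mathsf g,\mathsf d$, and a number of rounds $Q\ge1$.
>
> Put $a_k=2k-1$, $\;b_k=1-2\varepsilon+\varepsilon k/Q$, $\;M=\lceil KQ/\varepsilon^2\rceil$, $\;M_k=\lceil K/(\varepsilon k)^2\rceil$.
>
> Clear three new registers $\mathsf v,\mathsf G,\mathsf D$. For $k=1,\dots,Q$:
>
> 1. If $k\ge2$, execute $\mathsf x\mathrel{+}=c_k\mathsf v$ and $\mathsf D\mathrel{+}=c_k\mathsf v$, where $c_k=(k-1)^{-2}-k^{-2}$.
> 2. Run $P^{(M_k)}$.
> 3. Execute $\mathsf D\mathrel{+}=\mathsf d$, $\;\mathsf v\mathrel{+}=-k^2\mathsf d$, $\;\mathsf v\mathrel{+}=-\frac\lambda4k^2a_kb_k\,\mathsf g$, $\;\mathsf G\mathrel{+}=a_kQ^{-2}\mathsf g$.
>
> The additions in lines 1 and 3 are split $M$-fold.
>
> **Outputs:** $\mathsf G,\mathsf D$. **New parameters:** $\lambda'=(1-3\varepsilon)\lambda Q^2/4$ and $\varepsilon'=\varepsilon/K$.

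We set $P_{j+1}=\mathrm{Nest}(P_j,Q_j)$ with $Q_j=K^3\lceil t^{2^j}\rceil$ for some $t\in[2,4]$. The *nested momentum method* is $P_\ell$, split $\lceil1+\sigma^2\rceil$-fold. The depth $\ell$ and the number $t$ are determined by the budget.

**Theorem 3 (Nested momentum, convex case).** *There is an absolute constant $C$ with the following property. For every $\sigma\ge0$ and $N\ge2$, one can choose $\ell$ and $t$ so that the method uses at most $C(1+\sigma^2)N$ operations and $2+3\log_2\log_2N$ auxiliary registers. In every run of intensity $\sigma$, its final weights $y$ satisfy*
$$
\mathbb E[f(y)]\le f(u)+\frac{CL\,\|x_0-u\|^2\log^2N}{N^2}\qquad\text{for all }u\in\mathbb R^m.
$$

The guarantee concerns the vector actually held in the weight register, with no exact averaging at the end. It does not require $f$ to have a minimizer.

**Theorem 4 (Nested momentum, strongly convex case).** *Let $f$ be $\mu$-strongly convex. For a suitable $N$, the method uses at most $C(1+\sigma^2)\sqrt\kappa\log(2\kappa)$ operations, where $C$ is an absolute constant. The weights $y_j$ after $j$ consecutive executions satisfy*
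$$
\mathbb E[f(y_j)-f(x^*)]\le2^{-j}\big(f(x_0)-f(x^*)\big).
$$

Both theorems are proved in Appendix B. Nesterov's classical examples show that at most the logarithm can be removed.

**Proposition 5 (All programs, lower bound).** *For every $n\ge1$, there are a convex $L$-smooth function with minimizer $x^*\ne x_0$ and a noise model of intensity $\sigma$ such that the final weights $y$ of every program of length $n$ satisfy*
$$
\mathbb E[f(y)-f(x^*)]\ge\frac{3L\|x_0-x^*\|^2}{256\,\big(1+n/(1+\sigma^2)\big)^2}.
$$
*For $\kappa>1$, there is likewise a strongly convex example on $\ell^2$ with*
$$
\mathbb E\|y-x^*\|^2\ge\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2n/(1+\sigma^2)}\|x_0-x^*\|^2.
$$

Whether the logarithm is necessary remains open.

| Method | Noisy gradients, exact steps | Noisy steps |
|---|---|---|
| SGD | $\kappa$ | $\kappa$ |
| Best stationary method | $\sqrt\kappa$ | $\kappa^{2/3}$, up to logarithms |
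| Nested momentum | $\sqrt\kappa\log\kappa$ | $\sqrt\kappa\log\kappa$, with all additions noisy |

*Table 1: Long-run cost of halving the error, for fixed $\sigma\in(0,1]$.*

### 3.4 Geometric Interpretation

The following picture is heuristic and is not used in the proofs. Suppose that the iterate glides along a steep wall. An error which pushes it away from the wall has almost no effect. An error which pushes it into the wall makes it bounce off, and momentum retains the added velocity. Faster motion produces larger errors, which produce faster motion. A stationary method can stop this feedback only by weakening its momentum.

The nested method moves far only occasionally, and it does so carefully. If the inner program takes $T$ operations, an outer momentum step can be split into almost $T$ pieces at little extra cost. Its relative variance is then about $1/T$, which is small enough for about $T$ momentum steps. The length is therefore roughly squared at each level, and length $N$ is reached after $\log_2\log_2N$ levels. Each level loses a factor of about two, which accounts for the factor $\log N$.

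## 4 Motivation for Noisy Operations

Assumption (1) holds in several simple models.

1. **Analog links.** A vector is normalized, sent through a channel with centered additive noise, and rescaled by the receiver. Then $\sigma^2$ is the reciprocal of the signal-to-noise ratio.
2. **Unreliable writes.** Each coordinate of an increment is multiplied by a fresh random gain with mean one and variance $\sigma^2$. This covers randomly dropped updates after rescaling, and it idealizes the variability of analog memory.
3. **Physical actuation.** The variable is the state of a device, and the error of a movement grows with the command. Such noise is a standard model in motor control (Harris and Wolpert, 1998).

In these examples the sender does not learn the error and cannot subtract it later.

The model has limits. It excludes biased errors and floating point rounding, where the error scales with the stored value instead of the increment. Our constants are large, and we report no experiments.

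# Appendix

## A Background material and auxiliary results

Since $\nabla f$ grows at most linearly, all register contents are square integrable. A run conditioned on its history is again a run. Statements about a program with a deterministic starting point can therefore be applied conditionally when it is called as a subroutine.

We use three classical facts.

**Hardy's inequality.** For $s_1,\dots,s_Q\ge0$,
$$
\sum_{k=1}^Q\Big(\frac1k\sum_{j=1}^ks_j\Big)^2\le4\sum_{k=1}^Qs_k^2 .
$$

**Markov's polynomial inequality.** A real polynomial $p$ of degree at most $J$ satisfies $\max_I|p'|\le 2J^2|I|^{-1}\max_I|p|$ on any compact interval $I$ of positive length.

**The Moreau envelope.** The function $f_\lambda(y)=\min_w\{f(w)+\|w-y\|^2/(2\lambda)\}$ is convex and $1/\lambda$-smooth. The minimum is attained at $w=y-\lambda\nabla f_\lambda(y)$. Inserting the quadratic upper bound for $f$ gives
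$$
f(y)-f_\lambda(y)\ge\frac{\|\nabla f(y)\|^2}{4L}\qquad\text{if }\lambda\ge1/L. \tag{5}
$$
Similarly,
$$
f_\lambda(y)\ge\frac{\|y\|^2}{2(\lambda+1/\mu)}\qquad\text{if } f\ge\tfrac\mu2\|\cdot\|^2. \tag{6}
$$

## B Convergence proofs: nested momentum

### B.1 A property preserved by nesting

**Definition 6.** A program with outputs $\mathsf g,\mathsf d$, which clears its auxiliary registers before using them, is a *$(\lambda,\varepsilon)$-step* if the following holds for every $\sigma\in(0,1]$ and every run of intensity $\sigma$. Let $x$ and $y$ be the initial and final weights, let $g,d$ be the outputs, and put $e=y-x-d$. Then $\mathbb E e=0$, and for all $u\in\mathbb R^m$,
$$
\mathbb E\Big[f(y)+\langle g,u-x\rangle+\frac\lambda2\|g\|^2+\frac\varepsilon\lambda\big(\|d\|^2+\sigma^{-2}\|e\|^2\big)\Big]\le f(u). \tag{7}
$$

Minimizing the terms which contain $g$ shows that such a program satisfies
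$$
\mathbb E f(y)\le f(u)+\frac{\|x-u\|^2}{2\lambda}. \tag{8}
$$

**Lemma 7.** *$P_0$ is a $(\lambda_0,\varepsilon_0)$-step.*

*Proof.* Put $\eta=1/(8L)$ and $H=\|\nabla f(x)\|^2$. By (1), we have $\mathbb Eg=\nabla f(x)$, $\mathbb E(y-x)=-\eta\nabla f(x)$ and $\mathbb Ee=0$. Since $\sigma\le1$,
$$
\mathbb E\|g\|^2\le2H,\quad\mathbb E\|d\|^2\le4\eta^2H,\quad\mathbb E\|e\|^2\le4\sigma^2\eta^2H,\quad\mathbb E\|y-x\|^2\le8\eta^2H.
$$
Smoothness gives $\mathbb Ef(y)\le f(x)-\eta H/2$, and convexity gives $\mathbb E\langle g,u-x\rangle\le f(u)-f(x)$. As $\lambda_0=\eta/4$, the remaining terms of (7) total at most $\eta H/4+32\varepsilon_0\eta H=\eta H/2$. ∎

**Lemma 8 (Nesting).** *There is an absolute integer $K\ge2$ such that the following holds. If $P$ is a $(\lambda,\varepsilon)$-step of length $T$ with $\varepsilon\le1/128$, then $\mathrm{Nest}(P,Q)$ is a $(\lambda',\varepsilon')$-step. Its length $T'$ satisfies*
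$$
QT\le T'\le QT\Big(1+\frac{2K}{\varepsilon^2Q}+\frac{15KQ}{\varepsilon^2T}\Big). \tag{9}
$$

*Proof.* The program contains $Q$ split copies of $P$, and $T'\le3+6QM+T\sum_kM_k$. Since $M\le2KQ/\varepsilon^2$ and $\sum_kM_k\le Q+2K/\varepsilon^2$, this proves (9).

In the rest of the proof, $C$ denotes absolute constants which *do not depend on $K$*. Unmarked sums run over $k=1,\dots,Q$.

**Set-up.** Fix a run of intensity $\sigma\le1$ from $y_0=x$. In round $k$, let $x_k$ and $y_k$ be the weights before and after line 2. Let $g_k,d_k$ be the outputs of that line, and let $k^2w_k$ be the content of $\mathsf v$ at the end of the round. Put $w_0=0$ and
$$
\theta_k=\frac{a_k}{k^2}\le1,\qquad h_k=\frac\lambda4a_kg_k,\qquad S_k=\sum_{j=k}^Qh_j,\qquad S_{Q+1}=0,\qquad\delta=\frac{\sigma^2}M.
$$
The algorithm reads
$$
\begin{aligned}
x_k&=y_{k-1}+\theta_kw_{k-1}+\xi_k,\\
y_k&=x_k+d_k+e_k,\\
w_k&=(1-\theta_k)w_{k-1}-d_k-b_kh_k+\zeta_k .
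\end{aligned}\tag{10}
$$
The errors $\xi_k,e_k,\zeta_k$ have mean zero given the first $k-1$ rounds. Moreover,
$$
\mathbb E\|\xi_k\|^2\le\delta\theta_k^2\,\mathbb E\|w_{k-1}\|^2,\qquad\mathbb E\|\zeta_k\|^2\le\delta\,\mathbb E\big[\|d_k\|^2+\|h_k\|^2\big]. \tag{11}
$$
The points $z_k=y_k+w_k$ satisfy $z_0=x$ and
$$
z_k=z_{k-1}-b_kh_k+\nu_k,\qquad\nu_k=\xi_k+e_k+\zeta_k. \tag{12}
$$
We measure the size of the trajectory and of the noise by
$$
\mathcal E=\mathbb E\Big[\|S_1\|^2+\frac1Q\sum\|S_k\|^2+\sum\|h_k\|^2+\sum k^2\|d_k\|^2\Big],\qquad
\mathcal V=\frac{\varepsilon^2}K\mathcal E+\frac1{\sigma^2}\sum\mathbb E\|e_k\|^2 .
$$
With $\mathcal B=K\mathcal V/\varepsilon$, we have
$$
\varepsilon\mathcal E\le\mathcal B,\qquad\mathcal V\le\mathcal B/K,\qquad\sqrt{\mathcal E\mathcal V}\le\mathcal B/\sqrt K. \tag{13}
$$
We will show that the main estimate has a surplus of $\mathcal B/4$, which covers all noise terms.

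**Step 1: The surplus.** Line 2 is a run of $P$ with intensity $\sigma/\sqrt{M_k}$. Apply (7) to it, conditionally, at the point $u_k=(1-\theta_k)y_{k-1}+\theta_ku$. By (10) and convexity,
$$
u_k-x_k=\theta_k(u-z_{k-1})-\xi_k,\qquad k^2f(u_k)\le(k-1)^2f(y_{k-1})+a_kf(u).
$$
Multiply the resulting inequality by $\lambda k^2/4$, use $a_k\le2k$ and $k^2M_k\ge K/\varepsilon^2$, and sum over $k$. With $\Lambda=\lambda Q^2/4$, we obtain
$$
\begin{aligned}
\mathbb E\Big[&\Lambda\big(f(y_Q)-f(u)\big)+\sum\langle h_k,u-z_{k-1}\rangle+\frac12\sum\|h_k\|^2\\
&+\frac\varepsilon4\sum k^2\|d_k\|^2+\frac K{4\varepsilon\sigma^2}\sum\|e_k\|^2\Big]\le\mathbb E\sum\langle h_k,\xi_k/\theta_k\rangle .
\end{aligned}\tag{14}
$$
By (12),
$$
\sum\langle h_k,u-z_{k-1}\rangle=\langle S_1,u-x\rangle+\sum\langle b_kh_k-\nu_k,S_{k+1}\rangle .
$$
We have $2\langle h_k,S_{k+1}\rangle=\|S_k\|^2-\|S_{k+1}\|^2-\|h_k\|^2$ and $b_k-b_{k-1}=\varepsilon/Q$. Summation by parts therefore gives
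$$
\sum b_k\langle h_k,S_{k+1}\rangle=\frac{1-2\varepsilon}2\|S_1\|^2+\frac\varepsilon{2Q}\sum\|S_k\|^2-\frac12\sum b_k\|h_k\|^2 .
$$
The middle term is the reason for letting $b_k$ increase. Insert these identities into (14) and use $b_k\le1-\varepsilon$. This yields
$$
\mathbb E\Big[\Lambda\big(f(y_Q)-f(u)\big)+\langle S_1,u-x\rangle+\frac{1-3\varepsilon}2\|S_1\|^2\Big]\le-\frac{\mathcal B}4+\mathcal R, \tag{15}
$$
where
$$
\mathcal R=\mathbb E\sum\langle h_k,\xi_k/\theta_k\rangle+\mathbb E\sum\langle\nu_k,S_{k+1}\rangle .
$$

**Step 2: The momentum.** Solving the recursion in (10) gives
$$
w_k=\sum_{j\le k}\frac{j^2}{k^2}\zeta_j-\sum_{j\le k}\frac{j^2}{k^2}d_j-\sum_{j\le k}\frac{j^2}{k^2}b_jh_j .
$$
The first sum has second moment at most $\mathcal E$, by orthogonality and (11). The second has second moment at most $2\mathcal E$, by Cauchy–Schwarz and $\sum_j j^{-2}\le2$.

In the third sum, write $h_j=S_j-S_{j+1}$ and sum by parts. Since $0\le j^2b_j-(j-1)^2b_{j-1}\le3j$, its norm is at most
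$$
\frac3k\sum_{j\le k}\|S_j\|+\|S_{k+1}\| .
$$
Hardy's inequality now gives the first bound below. Cauchy–Schwarz and $S_{Q+1}=0$ give the second:
$$
\sum\mathbb E\|w_k\|^2\le CQ\,\mathcal E,\qquad\mathbb E\|w_Q\|^2\le C\mathcal E. \tag{16}
$$

**Step 3: The noise terms.** The choice of $M$ ensures that $\delta Q\mathcal E\le\sigma^2\mathcal V$. Hence (11) and (16) imply
$$
\sum\mathbb E\|\xi_k/\theta_k\|^2\le C\sigma^2\mathcal V,\qquad
\mathbb E\Big\|\sum\nu_k\Big\|^2=\sum\mathbb E\|\nu_k\|^2\le C\sigma^2\mathcal V. \tag{17}
$$
The vector $S_{k+1}$ depends on later rounds and may be correlated with $\nu_k$. To handle this, write $S_{k+1}=S_1-h_k-\sum_{j<k}h_j$. The last sum is determined before round $k$, so
$$
\mathbb E\sum\langle\nu_k,S_{k+1}\rangle=\mathbb E\Big\langle\sum\nu_k,S_1\Big\rangle-\mathbb E\sum\langle\nu_k,h_k\rangle .
$$
Cauchy–Schwarz and (17) now give $\mathcal R\le C\sqrt{\mathcal E\mathcal V}$.

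**Step 4: The outputs.** The final contents $G,D$ of the output registers satisfy
$$
\Lambda G=S_1+\psi,\qquad D=\sum(\theta_kw_{k-1}+d_k)+\chi,
$$
where $\psi$ and $\chi$ collect the errors made in writing to them. Both have mean zero. By orthogonality and (16),
$$
\mathbb E\|\psi\|^2\le\delta\mathcal E\le\mathcal V,\qquad\mathbb E\|\chi\|^2\le C\delta Q\mathcal E\le C\sigma^2\mathcal V .
$$
The new displacement error is $e'=y_Q-x-D=\sum(\xi_k+e_k)-\chi$. Thus $\mathbb Ee'=0$ and $\mathbb E\|e'\|^2\le C\sigma^2\mathcal V$.

Finally, $D=z_Q-x-w_Q-e'$. By (12) and summation by parts,
$$
D=-(1-2\varepsilon)S_1-\frac\varepsilon Q\sum S_k+\sum\nu_k-w_Q-e'.
$$
It follows that $\mathbb E\|D\|^2\le C(\mathcal E+\mathcal V)$.

**Step 5: Conclusion.** Since $\lambda'=(1-3\varepsilon)\Lambda$, inequality (7) for the new program states that
$$
\mathbb E\Big[\Lambda\big(f(y_Q)-f(u)\big)+\langle S_1+\psi,u-x\rangle+\frac{1-3\varepsilon}2\|S_1+\psi\|^2+\frac{\varepsilon/K}{1-3\varepsilon}\big(\|D\|^2+\sigma^{-2}\|e'\|^2\big)\Big]
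$$
is non-positive. We have $\mathbb E\psi=0$ and $\mathbb E\|S_1+\psi\|^2\le\mathbb E\|S_1\|^2+2\sqrt{\mathcal E\mathcal V}+\mathcal V$. By (15), Steps 3 and 4, and (13), the expression is at most
$$
-\frac{\mathcal B}4+C\Big(\sqrt{\mathcal E\mathcal V}+\mathcal V+\frac{\varepsilon\mathcal E}K\Big)\le\Big(-\frac14+\frac{3C}{\sqrt K}\Big)\mathcal B .
$$
Any integer $K\ge\max\{2,144C^2\}$ makes this non-positive. ∎

### B.2 Choice of the levels

From now on $K$ is fixed, and absolute constants may depend on it.

*Proof of Theorem 3.* By Lemmas 7 and 8, $P_j$ is a $(\lambda_j,\varepsilon_j)$-step with $\varepsilon_j=K^{-j}/128$. Let $T_j$ be its length, and put
$$
\Pi_j=\prod_{i<j}Q_i,\qquad F(j,t)=K^{3j}t^{2^j}.
$$
Since $\prod_{i<j}t^{2^i}=t^{2^j-1}$ and $\prod_{i\ge0}(1+t^{-2^i})=(1-1/t)^{-1}\le2$, we have
$$
F(j,t)/4\le\Pi_j\le F(j,t).
$$
The lower bound in (9) gives $T_j\ge\Pi_j$, and hence $Q_j/T_j\le8K^{3-3j}$. Also $Q_j\ge2^{2^j}$. Therefore the series $\sum_j\varepsilon_j^{-2}(1/Q_j+Q_j/T_j)$ is bounded by an absolute constant. The upper bound in (9) now gives $T_\ell\le C\Pi_\ell$. As $\prod_j(1-3\varepsilon_j)\ge1/2$, we also have
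$$
\lambda_\ell\ge\frac{\Pi_\ell^2}{64L\cdot4^\ell}.
$$

The function $F$ is continuous in $t$, with $F(0,2)=2$ and $F(\ell+1,2)=K^3F(\ell,4)$. We can thus choose $\ell\ge0$ and $t\in[2,4]$ such that $N/K^3\le F(\ell,t)\le N$. Then $2^\ell\le\log_2N$, so
$$
T_\ell\le CN,\qquad\lambda_\ell\ge\frac{N^2}{CL\log^2N}.
$$
The program uses $2+3\ell$ auxiliary registers. After $\lceil1+\sigma^2\rceil$-fold splitting, every run of intensity $\sigma$ is a run of $P_\ell$ with intensity $1$. The claim follows from (8). ∎

*Proof of Theorem 4.* Take $N=C_1\sqrt\kappa\log(2\kappa)$, with an absolute constant $C_1$ so large that $CL\log^2N/N^2\le\mu/4$ in Theorem 3. One execution from a point $x$ then gives
$$
\mathbb E[f(y)-f(x^*)]\le\frac\mu4\|x-x^*\|^2\le\frac12\big(f(x)-f(x^*)\big).
$$
Apply this conditionally to each execution. ∎

## C Proofs of the lower bounds

### C.1 Stationary methods

*Proof of Theorem 1.* **Set-up.** The function
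$$
\phi(x)=\frac\mu2x^2+\frac{L-\mu}2\max\{x,0\}^2
$$
on $\mathbb R$ is $L$-smooth and $\mu$-strongly convex. Let $x_n$ and $\Delta_n$ be the iterates and steps of the noiseless method on $\phi$, started at $1$. Let $\tilde x_n$ and $\tilde\Delta_n$ be those on $\mu x^2/2$, also started at $1$. Zero noise is admissible, so all four sequences decay geometrically by (4).

**Step 1: Stability forces $b:=\sum_n\Delta_n^2\le2/\sigma^2$.** Let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^{m+1}$. Run the method on $f(\mathbf x)=\sum_{i=0}^m\phi(\langle\mathbf x,\mathbf e_i\rangle)$ from $\mathbf x_0=\mathbf e_0$, and denote its steps by $\boldsymbol\Delta_n$. Use the noise
$$
\xi_n=\sigma\|\boldsymbol\Delta_n\|Z_n\,\mathbf e_{n+1}\quad(n<m),\qquad \xi_n=0\quad(n\ge m),
$$
where the $Z_n$ are independent symmetric random variables of variance one.

Coordinate $i\ge1$ and its gradient vanish before time $i$. At time $i$, the coordinate equals $\sigma\|\boldsymbol\Delta_{i-1}\|Z_{i-1}$, and afterwards it evolves without noise. The method is stationary and $\phi'$ is positively homogeneous. If $Z_{i-1}>0$, the step in this coordinate at time $n\ge i$ is therefore $\sigma\|\boldsymbol\Delta_{i-1}\|Z_{i-1}\Delta_{n-i}$.

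The number $u_n=\mathbb E\|\boldsymbol\Delta_n\|^2$ does not depend on $m$ as long as $m\ge n$. Summing over coordinates gives
$$
u_n\ge\Delta_n^2+\frac{\sigma^2}2\sum_{i=1}^nu_{i-1}\Delta_{n-i}^2 .
$$
We also have $u_n\le\mathbb E\|\mathbf x_{n+1}-\mathbf x_n\|^2$. Since (4) is uniform in the dimension, strong convexity implies that $\Sigma=\sum_nu_n$ is finite. Summing over $n$ gives $\Sigma\ge b+\sigma^2b\,\Sigma/2$, and hence $b\le2/\sigma^2$.

**Step 2: Transfer to the quadratic.** Define the power series
$$
X=\sum_nx_nr^n,\qquad\Gamma=\sum_n\phi'(x_n)r^n,\qquad U=\sum_n\Delta_nr^{n+1},
$$
and define $\tilde X,\tilde U$ in the same way for the quadratic. With $t=1-r$, we have $tX=1+U$ and $t\tilde X=1+\tilde U$.

Let $\hat\gamma=\sum_n\gamma_nr^n$. By (2), $U=-r\hat\gamma\Gamma$ and $\tilde U=-r\hat\gamma\mu\tilde X$ as formal power series. Eliminating $\hat\gamma$ gives
$$
(t\tilde X-1)\,\Gamma=\mu U\tilde X. \tag{18}
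$$
All series in (18) converge for $|r|<1$.

Put $t_0=8(\sigma\kappa)^{-2/3}$. If $t_0\ge q/8$, the theorem holds. Assume that $t_0<q/8$, and let $t\in[t_0,1]$. Step 1 and Cauchy–Schwarz give $|U|\le\sqrt{2/(\sigma^2t)}$, so $\mu|U|/t\le L/16$.

The one-sided form of $\phi$ now enters. Since $\phi'(x)\ge\mu x$ everywhere and $\phi'(x_0)=L$,
$$
\Gamma\ge\mu X+L-\mu=\frac\mu t+\frac{\mu U}t+L-\mu\ge\frac{15}{16}L .
$$
By (18), the function $\Phi(t)=t\tilde X(1-t)$ therefore satisfies
$$
\Phi(t)=\Big(1-\frac{\mu U}{t\Gamma}\Big)^{-1}\in\Big[\frac{15}{16},\frac{15}{14}\Big]\qquad(t_0\le t\le1). \tag{19}
$$

**Step 3: Comparison with the rate.** By (4), $|\tilde x_n|\le\sqrt B\,(1-q/2)^n$. Since $(1+q/4)(1-q/2)\le1-q/4$, the function $\Phi$ is analytic on a neighborhood of the complex disc $|t|\le q/4$. On that disc $|\Phi|\le\sqrt B$, and $\Phi(0)=0$.

Let $p$ be the Taylor polynomial of $\Phi$ at zero of degree $J=\lceil2+\frac12\log_2B\rceil$. Cauchy's estimates give $|p-\Phi|\le\sqrt B\,2^{-J}\le1/4$ on $I=[0,q/8]$. Hence $p(0)=0$, while $1/2\le p\le3/2$ on $[t_0,q/8]$ by (19). Markov's polynomial inequality gives
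$$
\max_{[0,t_0]}|p|\le\frac{16J^2t_0}q\max_I|p| .
$$
If $16J^2t_0/q<1/3$, the maximum over $I$ is attained in $[t_0,q/8]$ and is at most $3/2$. Then $p(t_0)<1/2$, a contradiction. Thus $q\le48J^2t_0$, which is the claim. ∎

### C.2 Arbitrary programs

*Proof of Proposition 5.* Take $x_0=0$, and let $E_j$ be the span of the first $j$ coordinate vectors. Nesterov (2004, proofs of Theorems 2.1.7 and 2.1.13) constructs $L$-smooth quadratics with $\nabla f(E_j)\subseteq E_{j+1}$ and the following properties.

- For each $k\ge1$, there is a convex one on $\mathbb R^{2k+1}$ with $f-f(x^*)\ge3L\|x^*\|^2/(32(k+1)^2)$ on $E_k$.
- There is a $\mu$-strongly convex one on $\ell^2$ with $\|x-x^*\|^2\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2j}\|x^*\|^2$ for all $j$ and all $x\in E_j$.

Let each addition of a gradient be multiplied by $1+\sigma^2$ with probability $1/(1+\sigma^2)$, and be erased otherwise. Let all other operations be exact. This satisfies (1).

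If $W$ gradient additions survive, all registers lie in $E_W$, and $\mathbb EW\le n/(1+\sigma^2)$. For $k=\lceil2n/(1+\sigma^2)\rceil$, we have $\mathbb P(W\le k)\ge1/2$, which proves the first claim. Jensen's inequality proves the second. ∎

## D Convergence proof: AGNES with noisy steps

*Proof of Theorem 2.* **Set-up.** Assume that $x^*=0$ and $f(x^*)=0$. Put $c=1/100$, $p_n=\alpha v_n$, $g_n=\nabla f(x_n)$, and
$$
s=\frac1q-1,\quad\beta=\frac\eta{2\alpha},\quad a=\eta+\alpha s,\quad\theta=\frac{s+2\beta}{s(s+1)+\beta(s+2)},\quad A=\frac a\theta,\quad\lambda=\frac{\eta^2}{4\alpha\theta s}.
$$
The number $\theta$ lies between $1/(s+1)$ and $2/(s+2)$, so $q\le\theta\le2q$ and $1/2\le\theta s\le2$. The parameter choice gives $\alpha\le c^4/L\le\eta$ and $\mu\eta\le q/c$. It follows that
$$
\mu a\ge q,\qquad\frac1{2\mu}\le A\le\frac{1+1/c}\mu,\qquad\frac1L\le\lambda\le\frac1{2c^2\mu},\qquad\frac A\lambda=\frac{4a\alpha s}{\eta^2}\le\frac{4a^2}{\eta^2}. \tag{20}
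$$
Define
$$
y_n=x_n-(1+\beta/\rho)p_n,\quad\hat y_n=x_n-\beta p_n,\quad\hat z_n=x_n+sp_n,\quad z_n=x_n+(s+1)p_n .
$$
Since $\rho=s/(s+2)$, direct substitution gives
$$
\hat y_n=(1-\theta)y_n+\theta\hat z_n,\qquad\hat z_n=(1-q)z_n+qx_n,
$$
$$
y_{n+1}=\hat y_n-\tfrac\eta2g_n+\xi_n,\qquad z_{n+1}=\hat z_n-ag_n+\xi_n .
$$
Our Lyapunov function is $\mathscr L_n=Af_\lambda(y_n)+\frac12\|z_n\|^2$. By (6) and (20),
$$
\|y_n\|^2+\|z_n\|^2\le6c^{-2}\mathscr L_n. \tag{21}
$$
In the next two steps, we drop the index $n$.

**Step 1: The noiseless update.** Let $\mathscr L^\circ$ be the value of $\mathscr L_{n+1}$ for $\xi_n=0$. Put $u=\nabla f_\lambda(\hat y)$, and let $l(w)=f_\lambda(\hat y)+\langle u,w-\hat y\rangle$, an affine minorant of $f_\lambda$. Smoothness of $f_\lambda$, the identity $A\eta/2=as\lambda/\beta$, and (20) give
$$
\mathscr L^\circ\le Al(\hat y)+\frac12\|\hat z\|^2-a\langle g,x\rangle-\frac{as}\beta\langle g,\beta p+\lambda u\rangle+a^2\|g\|^2 .
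$$
Write $H=f(x)-f_\lambda(x)$. Convexity and strong convexity give
$$
\langle g,\beta p+\lambda u\rangle\ge f(x)-f(\hat y-\lambda u)\ge f(x)-f_\lambda(\hat y)\ge H+\beta\langle u,p\rangle,
$$
$$
\langle g,x\rangle\ge f(x)+\frac\mu2\|x\|^2\ge H+l(x)+\frac\mu2\|x\|^2 .
$$
After these bounds are inserted, the affine terms combine to
$$
Al(\hat y)-al(\hat z)=A(1-\theta)l(y)\le(1-q)Af_\lambda(y).
$$
Since $\mu a\ge q$, we have $\|\hat z\|^2-\mu a\|x\|^2\le(1-q)\|z\|^2$. By (5), $a(1+s/\beta)H\ge a^2H/\eta\ge25a^2\|g\|^2$. Altogether,
$$
\mathscr L^\circ\le(1-q)\mathscr L-24a^2\|g\|^2. \tag{22}
$$

**Step 2: The noise.** We have $\|\Delta\|\le\|p\|+2\eta\|g\|$ and $1+A/\lambda\le5a^2/\eta^2$. Since $\xi_n$ is centered and $\sigma\le1$,
$$
\mathbb E[\mathscr L_{n+1}\mid\text{past}]-\mathscr L^\circ\le\frac{1+A/\lambda}2\,\sigma^2\|\Delta\|^2\le\frac{5\sigma^2a^2}{\eta^2}\|p\|^2+20a^2\|g\|^2 .
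$$
The identities $z-y=(s+2+\beta/\rho)p$ and $a=\alpha(s+2\beta)$ imply $a\|p\|\le2\alpha\|z-y\|$. By (21), $\alpha/\eta=q^2\kappa/c$ and $q^3\le c^6(\sigma\kappa)^{-2}$,
$$
\frac{5\sigma^2a^2}{\eta^2}\|p\|^2\le\frac{240\,\sigma^2\kappa^2q^4}{c^4}\,\mathscr L\le240c^2q\,\mathscr L\le\frac q2\,\mathscr L .
$$
Together with (22), this gives $\mathbb E\mathscr L_{n+1}\le(1-q/2)\,\mathbb E\mathscr L_n$.

**Step 3: Conclusion.** The point $x_n$ lies on the segment from $y_n$ to $z_n$. Hence (21) gives $f(x_n)\le\frac L2\|x_n\|^2\le3c^{-2}L\,\mathscr L_n$. By (20),
$$
\mathscr L_0\le(A+1/\mu)f(x_0)\le\frac{2+1/c}{\mu}f(x_0).
$$
Combining these bounds with the contraction from Step 2 proves the theorem. ∎
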